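# A Short Proof of the Optimal Regret Rate for Bandits with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchi-Levi and Xu determined, up to logarithmic factors, the minimax regret of stochastic $K$-armed bandits with $T$ rounds and at most $S$ switches. We give a short, self-contained proof of their theorem for all $S$, $K$ and $T$. The upper bound is attained by a round-robin policy with a random starting arm. The lower bound follows from a count of switches and a two-point argument whose tools are $e^z\ge 1+z$ and the Cauchy–Schwarz inequality. The proof also sharpens the theorem: the lower bound loses no logarithmic factor, and the ratio between the bounds falls from $O((\log T)^3)$ to $O(\sqrt{\log T})$.

## 1. Introduction

A bandit policy has to change arms in order to learn, so a cap on the number of changes has a statistical price. Simchi-Levi and Xu (2023) showed that this price is governed by the quotient and the remainder of $S-1$ divided by $K-1$. Their formula explains why the optimal regret passes through phase transitions as the budget grows.

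Both halves of their proof are long. The upper bound analyzes an elimination algorithm with two classes of arms and data-dependent epochs. The lower bound is a five-step program that rests on a new Fano-type inequality. This paper replaces both halves with elementary arguments.

### 1.1. Problem Formulation

Fix integers $T\ge K\ge2$ and $S\ge1$. In round $t$ the learner pulls an arm $a_t\in[K]$ and sees a reward $X_t$, drawn independently from that arm's distribution. Arm $k$ has mean $\mu_k$, and its rewards satisfy $\mathbb E e^{z(X-\mu_k)}\le e^{z^2/2}$ for all real $z$. Any two means differ by at most $1$.

A *switch* is a pair of consecutive rounds with different arms. Let $\Pi_S$ be the class of possibly randomized policies that make at most $S$ switches almost surely in every environment. With the supremum taken over environments, put

$$
R^\pi=\sup\ \mathbb E\sum_{t=1}^T\Big(\max_k\mu_k-\mu_{a_t}\Big),\qquad R_S^*=\inf_{\pi\in\Pi_S}R^\pi .
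$$

The excluded case $S=0$ is immediate. Some arm is then chosen with probability at most $1/2$, and giving it an advantage of $1$ shows that $T/2\le R_0^*\le T$.

### 1.2. Main Results and Technical Highlights

Write $S-1=q(K-1)+r$ with $0\le r\le K-2$, and let $m=K-r$, so that $2\le m\le K$. Set $\alpha_J=1/(2-2^{-J})$ and

$$
\rho_1=\frac{m^2}{K}\Big(\frac Tm\Big)^{\alpha_q},\qquad \rho_2=K\Big(\frac TK\Big)^{\alpha_{q+1}},\qquad \rho=\max\{\rho_1,\rho_2\}.
$$

The main result of Simchi-Levi and Xu (2023, Theorems 1 and 2 and Corollary 1) is that $c\rho/\log T\le R_S^*\le C(\log T)^2\rho$ for $T\ge2K$, with an efficient policy attaining the upper bound. We prove, for all $T\ge K$ and also with an efficient policy, that

$$
\frac{\rho}{500}\ \le\ R_S^*\ \le\ 180\sqrt{\log T}\,\rho .
$$

Three observations shorten the proof.

**Quotas can be attached to visits instead of arms.** We visit the arms cyclically, with period $K$, and assign sampling quotas in a pattern of period $K-1$. The budget holds by construction. A random starting arm makes all arms equivalent, so the analysis needs no cases for the location of the optimal arm.

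**Rewards seen after the last switch cannot be used.** Once these rewards are discarded, the only event that matters is that an arm goes unobserved during a time window. Raising and lowering that arm's mean covers both the policy that has left the arm and the policy that is stuck on it.

**One lower bound gives both terms.** The quantity $\rho_2$ is the value of $\rho_1$ at a larger budget.

#### 1.2.1. Comparison with Prior Work

The only earlier proof of the full theorem known to us is that of Simchi-Levi and Xu (2023). Their conference paper (2019) leaves a gap that is polynomial in $K$.

**The upper bound.** From their AdaLS algorithm we keep the two interlacing grids, the random choice of the arms that receive fewer visits, and the use of data during a visit. We dispense with the partition of the arms, the active sets, the case analysis and the separate treatment of large $q$. Their Theorem 1 is phrased as a guarantee for AdaLS. We obtain a stronger guarantee with a different policy and make no claim about AdaLS itself.

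**The lower bound.** We keep their fixed windows, their one-arm Gaussian perturbations and their idea of counting neglected arms. We dispense with the stopping time and its special events, the second family of environments, and the separate artificial measures for each window and arm. We also do not need the generalized reverse Fano-type inequality or the localized Pinsker inequalities behind it. No lemma of theirs is used.

### 1.3. Notations and Organization

Logarithms are natural. For real $s,t$, the *window* $(s,t]$ is the set of rounds $\tau$ with $s<\tau\le t$. It is empty if $s\ge t$. Both bounds use the grid

$$
g_j=g_j(\lambda,x,J)=\lambda^{J+1-j}\,x^{(2-2^{1-j})\alpha_J},\qquad 0\le j\le J+1,
$$

where $\lambda>0$, $x\ge1$ and $J\ge0$ is an integer. Comparing exponents gives

$$
g_0=\lambda^{J+1},\qquad g_{J+1}=x,\qquad \frac{g_j}{\sqrt{g_{j-1}}}=\lambda^{(J-j)/2}x^{\alpha_J}. \tag{1}
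$$

Section 2 credits further ingredients. Section 3 presents the policy and the theorems. Section 4 derives the lower bound from one inequality, and Section 5 concludes. The appendices prove the upper bound and that inequality.

## 2. Related Literature

### 2.1. Batched Bandits and Switching Costs

With $\lambda=1$, the grid above is the minimax grid of Perchet et al. (2016) and Gao et al. (2019). A similar schedule appears in Cesa-Bianchi et al. (2013). The factor $\lambda^{J+1-j}$ turns sums over epochs into geometric series, a familiar device for which we claim no novelty.

Our lower bound uses Le Cam's two-point method (see Tsybakov 2008) with explicit likelihood ratios, as in Lai and Robbins (1985). Charging a change of measure only for the samples relevant to an event is an idea used by Simchi-Levi and Xu (2023) and, in another form, by Huang et al. (2026).

### 2.2. Streaming Bandits

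Our rule within a visit is to pull an arm until it reaches a cap or is shown to be suboptimal. Agarwal et al. (2022) use this rule, with caps that grow from pass to pass, for multi-pass streaming bandits. It descends from successive elimination (Even-Dar et al. 2006). See He et al. (2024) for sharper streaming bounds with finely tuned pass lengths. Our contribution on the algorithmic side is the quota pattern and its analysis under a random cyclic shift, which together give the dependence on $r$.

## 3. Unit Switching Costs

**Algorithmic notations.** At any moment, $N_k$ is the number of pulls of arm $k$ so far and $\hat\mu_k$ is their average reward. Let $\gamma=4\sqrt{\log T}$ and

$$
w_k=\frac{\gamma}{\sqrt{N_k+1}},\qquad \mathrm{UCB}_k=\hat\mu_k+w_k,\qquad \mathrm{LCB}_k=\hat\mu_k-w_k .
$$

When $N_k=0$, set $\mathrm{UCB}_k=+\infty$ and $\mathrm{LCB}_k=-\infty$.

### 3.1. The Round-Robin Algorithm

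The policy makes $S$ visits and then commits to one arm. Define

$$
u_j=g_j\big(\tfrac14,\,T/K,\,q+1\big),\qquad v_j=g_j\big(\tfrac14,\,T/m,\,q\big).
$$

*Epoch* $j$ consists of the visits $i=(j-1)(K-1)+p$ with $1\le p\le K-1$. Its first $r$ visits are *short* and have quota $n_i=u_j$. Its other $m-1$ visits are *long* and have quota $n_i=v_j$. Thus visit $S$ is the first long visit of epoch $q+1$. Quotas are real numbers and need no rounding.

> **Algorithm 1 (Round Robin with Quotas).** Halt as soon as $T$ rounds have been played.
>
> 1. Draw $U$ uniformly from $[K]$.
> 2. For $i=1,\dots,S$, visit the arm $k\equiv U+i\pmod K$. Keep pulling it as long as $N_k+1\le n_i$ and $\mathrm{UCB}_k\ge\max_l\mathrm{LCB}_l$.
> 3. Choose an arm with the largest $\mathrm{LCB}$ and pull it in all remaining rounds.

A visit may contain no pulls. Quotas in epoch $j$ are at most $4^{j-q-1}T$, so all but the last $O(\log T)$ epochs are empty and can be skipped. The policy is therefore efficient however large $S$ is.

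**Theorem 1.** *Let $\pi$ be Algorithm 1. For all $T\ge K\ge2$ and $S\ge1$, we have $\pi\in\Pi_S$ and $R^\pi\le180\sqrt{\log T}\,\rho$.*

The proof is in Appendix A.

### 3.2. Lower Bound on Regret

**Theorem 2.** *For all $T\ge K\ge2$, $S\ge1$ and $\pi\in\Pi_S$, we have $R^\pi\ge\rho/500$.*

The two theorems give the characterization from which the phase transitions are read off.

**Corollary 1.** *For all $T\ge K\ge2$ and $S\ge1$, up to a factor between $1/500$ and $180\sqrt{\log T}$, the optimal regret $R_S^*$ equals*

$$
\max\left\{\frac{(K-r)^{2-\frac1{2-2^{-q}}}}{K}\,T^{\frac1{2-2^{-q}}},\ \ K^{1-\frac1{2-2^{-q-1}}}\,T^{\frac1{2-2^{-q-1}}}\right\}.
$$

## 4. A Two-Point Inequality and Lower Bound Analysis

Fix $\pi\in\Pi_S$. Call round $t$ *live* if $a_1,\dots,a_t$ contains fewer than $S$ switches. The live rounds form an initial segment of the horizon, and they are the rounds whose rewards the policy can still act on.

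A window *misses* arm $k$ if it contains no live round in which $k$ is pulled. Let $M(s,t)$ be the expected number of arms missed by $(s,t]$ in the *null environment*, where every arm has distribution $\mathcal N(0,1)$.

### 4.1. The Two-Point Inequality

If $(s,t]$ misses an arm, everything the policy can use about that arm up to time $t$ was learned by time $s$. The following inequality turns this into regret. It is proved in Appendix B.

**Proposition 1.** *Let $s,t,y$ be real numbers with $1\le t\le T$ and $0<y\le\min\{s,M(s,t)\}$. Then*

$$
R^\pi\ \ge\ \frac{3}{64K}\cdot\frac{y^{3/2}\,t}{\sqrt s}.
$$

### 4.2. Proof of Theorem 2

**Step 1: counting switches.** Take any $t_0<t_1<\dots<t_{q+1}$. A window that misses $d$ arms has live pulls of $K-d$ different arms, so it contains at least $K-1-d$ switches between live rounds. The whole horizon has at most $S-1$ such switches. Summing over the disjoint windows and taking expectations gives

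$$
\sum_{j=1}^{q+1}M(t_{j-1},t_j)\ \ge\ (q+1)(K-1)-(S-1)\ =\ m-1\ \ge\ \frac m2 . \tag{2}
$$

**Step 2: choosing a window.** Now set

$$
t_j=m\,g_j(8,\,T/m,\,q)\quad(0\le j\le q+1),\qquad y_j=2^{\,j-q-3}\,m\quad(1\le j\le q+1).
$$

Then $t_j\ge m$, $t_{q+1}=T$ and $\sum_jy_j<m/2$. The sequence $(t_j)$ need not be increasing.

Call $j\in[q+1]$ *sparse* if $M(t_{j-1},t_j)\ge y_j$. An empty window misses all $K$ arms, so $t_{j-1}<t_j$ whenever $j$ is not sparse. If no index were sparse, the sequence would be increasing and would violate (2).

Let $j$ be the largest sparse index. No later index is sparse, so $t_j\le t_{q+1}=T$. Also $y_j\le m\le t_{j-1}$. Proposition 1 and (1) now give

$$
R^\pi\ \ge\ \frac3{64K}\cdot m^{3/2}\,8^{(j-q-3)/2}\cdot\sqrt m\;8^{(q-j)/2}\Big(\frac Tm\Big)^{\alpha_q}=\frac{3\rho_1}{64\cdot8^{3/2}}\ \ge\ \frac{\rho_1}{500}.
$$

**Step 3: enlarging the budget.** The policy $\pi$ also belongs to $\Pi_{S'}$ for $S'=(q+1)(K-1)+1>S$. For this budget the parameters $(q,m)$ become $(q+1,K)$, so $\rho_1$ becomes $\rho_2$. Applying Steps 1 and 2 with $S'$ gives $R^\pi\ge\rho_2/500$. $\square$

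## 5. Concluding Remarks

The argument also applies to batched bandits. For $B$ adaptively chosen batches and gaps up to $\sqrt K$, Gao et al. (2019, Theorem 3) prove the minimax lower bound $cB^{-2}\sqrt K\,T^{\alpha_{B-1}}$. They ask whether the factor $B^{-2}$ can be removed, and for this bound it can.

As Simchi-Levi and Xu (2023, Section 3.5) observe, a $B$-batch policy can be simulated with $(B-1)(K-1)+1$ switches and the same expected regret. In each batch but the last, group equal arms together, starting with the current arm if it occurs. Throughout the last batch, play the arm of a uniformly chosen round of that batch. When gaps up to $\sqrt K$ are allowed, the proof of Proposition 1 needs only $y\le4Ks$ in place of $y\le s$. Steps 1 and 2 with $q=B-1$, $m=K$ and $t_j=g_j(8,T,B-1)$ then give the bound $\sqrt K\,T^{\alpha_{B-1}}/500$.

We have not determined how much of the factor $\sqrt{\log T}$ in Theorem 1 is necessary. We have also not revisited Simchi-Levi and Xu's extensions to general switching costs.

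## Appendix A. Proof of Theorem 1

### A.1. The Policy Respects the Budget

Each of the $S$ visits uses one arm, and so does the final commitment. Hence there are at most $S$ switches.

### A.2. Proof of Upper Bound

**Step 1: the two grids.** Both $(u_j)$ and $(v_j)$ are increasing, and $u_0,v_0<1$. By (1), we have $mv_{q+1}=T$, and summing geometric series gives

$$
K\sum_{j=1}^{q+2}\frac{u_j}{\sqrt{u_{j-1}}}\le4\rho_2,\qquad \frac{m^2}K\sum_{j=1}^{q+1}\frac{v_j}{\sqrt{v_{j-1}}}\le4\rho_1 . \tag{3}
$$

For $0\le j\le q+1$ we also have

$$
u_j\le v_j,\qquad mv_j\le Ku_{j+1}. \tag{4}
$$

The first inequality holds because $1\le T/K\le T/m$ and $\alpha_{q+1}\le\alpha_q$. In the second, both sides carry the factor $4^{j-q-1}$, and

$$
m(T/m)^\theta\le K(T/K)^\theta\le K(T/K)^{\theta'},\qquad\text{where }\ \theta=\frac{2-2^{1-j}}{2-2^{-q}}\le\theta'=\frac{4-2^{1-j}}{4-2^{-q}}\le1 .
$$

For convenience, prepend epoch $0$, that is, the visits $i=2-K,\dots,0$. Their quotas are below $1$, so they contain no pulls and the policy is unchanged.

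**Step 2: the regret of one round.** Draw $T$ rewards for each arm in advance. The average of the first $n$ rewards of arm $k$ differs from $\mu_k$ by more than $\gamma/\sqrt{n+1}$ with probability at most $2e^{-\gamma^2/4}=2T^{-4}$. By a union bound, all confidence intervals contain their means at all times, except on an event of probability at most $2T^{-2}$. That event adds at most $1$ to the regret. Assume for the rest of this step that it does not occur.

Fix an optimal arm $*$. Just before a pull of arm $k$ during a visit,

$$
\mu_*-\mu_k\le2w_k+2w_* . \tag{5}
$$

Indeed, if both arms have been pulled, then $\mu_k+2w_k\ge\mathrm{UCB}_k\ge\mathrm{LCB}_*\ge\mu_*-2w_*$. Otherwise the right side of (5) exceeds $1$.

The arm chosen for the commitment satisfies $\mu_k\ge\mathrm{LCB}_k\ge\mathrm{LCB}_*$. So (5) also holds in the commitment rounds, with $w_*$ evaluated at the moment of that choice.

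The optimal arm always passes the test $\mathrm{UCB}_*\ge\max_l\mathrm{LCB}_l$. Once a visit $i'$ to it has been completed, we therefore have $N_*+1>n_{i'}$, and so $w_*\le\gamma n_{i'}^{-1/2}$.

For $1\le i\le S$, put $c_i=0$ if visit $i$ is to $*$. Otherwise put $c_i=n_{i'}^{-1/2}$, where $i'$ is the latest visit to $*$ before $i$. Likewise put $c_{\rm end}=n_{i'}^{-1/2}$, where $i'\le S$ is the last scheduled visit to $*$. These numbers depend only on $U$.

Now sum (5) over the suboptimal pulls. Visit $i$ has at most $n_i$ rounds, and the commitment has at most $T$. The terms $w_k$ add up to at most $\gamma\sum_k2\sqrt{N_k}\le2\gamma\sqrt{KT}$, where $N_k$ now denotes the final count. Hence

$$
\sum_{t=1}^T(\mu_*-\mu_{a_t})\le2\gamma\big(2\sqrt{KT}+\Phi\big),\qquad \Phi=\sum_{i=1}^Sn_ic_i+Tc_{\rm end}. \tag{6}
$$

**Step 3: averaging over the starting arm.** Among any $K$ consecutive visits, exactly one is to $*$, and its position is uniform. Thus

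$$
\mathbb E c_i=\frac1K\sum_{h=1}^{K-1}n_{i-h}^{-1/2},\qquad \mathbb E c_{\rm end}=\frac1K\sum_{h=0}^{K-1}n_{S-h}^{-1/2}.
$$

Let $\psi_j=u_j^{-1/2}+\frac mKv_{j-1}^{-1/2}$. There are three kinds of contribution to $\mathbb E\Phi$.

- **Short visits of epoch $j$.** The $K-1$ preceding visits lie in epochs $j-1$ and $j$, so their quotas are at least $u_{j-1}$ by (4). These visits contribute at most $Ku_j/\sqrt{u_{j-1}}$ in total.
- **Long visits of epoch $j$.** The $K-1$ preceding visits are the $r$ short visits of epoch $j$ and $m-1$ long visits from epochs $j-1$ and $j$. So $\mathbb Ec_i\le\psi_j$, and these visits contribute at most $mv_j\psi_j$ in total.
- **The commitment.** The last $K$ visits are the $r$ short visits of epoch $q+1$ and $m$ long visits from epochs $q$ and $q+1$. The contribution is at most $T\psi_{q+1}=mv_{q+1}\psi_{q+1}$.

By (4),

$$
mv_j\psi_j\le K\frac{u_{j+1}}{\sqrt{u_j}}+\frac{m^2}K\cdot\frac{v_j}{\sqrt{v_{j-1}}}.
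$$

Summing over $1\le j\le q+1$ and using (3) gives $\mathbb E\Phi\le4\rho_2+2(4\rho_2+4\rho_1)\le20\rho$. Finally, $\rho\ge\rho_2\ge\sqrt{KT}\ge2$, so (6) yields

$$
R^\pi\le1+44\gamma\rho\le180\sqrt{\log T}\,\rho .\qquad\square
$$

## Appendix B. Proof of Proposition 1

Let $n=\lfloor t\rfloor\ge t/2$, $M=M(s,t)$ and $\Delta=\frac12\sqrt{y/s}\le1$. All expectations below are taken in the null environment.

Record the actions of the first $n$ rounds, together with the rewards of the live rounds among them. After a live round, this record is the full history so far. After any other round, the policy almost surely repeats its arm. So the law of each action given the preceding record does not depend on the environment.

Fix an arm $k$. Let $V_k(\tau)$ be the number of its live pulls up to time $\tau$, and let $W_k(\tau)$ be the sum of their rewards. Consider the two environments obtained from the null one by changing $\mu_k$ to $+\Delta$ and to $-\Delta$. The action probabilities cancel in the likelihood ratio, so the record has density

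$$
L^\pm=\exp\Big(\pm\Delta W_k(t)-\tfrac12\Delta^2V_k(t)\Big)
$$

with respect to its law in the null environment.

Let $N$ be the number of all pulls of $k$, live or not, in the first $n$ rounds. The regret in these rounds is $\Delta(n-N)$ in the first environment and $\Delta N$ in the second. Adding the two expected regrets gives

$$
2R^\pi\ \ge\ \Delta\,\mathbb E\big[(n-N)L^++NL^-\big]\ \ge\ \Delta n\,\mathbb E\min\{L^+,L^-\}.
$$

Let $I_k$ be the indicator that $(s,t]$ misses $k$. Write $V_k=V_k(\min\{s,t\})$ and $W_k=W_k(\min\{s,t\})$. When $I_k=1$, we have $V_k(t)=V_k$ and $W_k(t)=W_k$. Since $e^z\ge1+z$,

$$
2R^\pi\ \ge\ \Delta n\,\mathbb E\Big[I_k\Big(1-\Delta|W_k|-\tfrac12\Delta^2V_k\Big)\Big]. \tag{7}
$$

We now sum over $k$. By definition, $\sum_k\mathbb EI_k=M$ and $\sum_kV_k\le s$. Whether a round is a live pull of $k$ is decided before its standard normal reward is drawn. So $W_k$ is a sum of martingale differences, and $\mathbb EW_k^2=\mathbb EV_k$. By Cauchy–Schwarz,

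$$
\sum_k\mathbb E\big[I_k|W_k|\big]\le\Big(\sum_k\mathbb EI_k\Big)^{1/2}\Big(\sum_k\mathbb EW_k^2\Big)^{1/2}\le\sqrt{Ms}.
$$

Using (7), $\Delta^2s=y/4$ and $y\le M$, we conclude that

$$
2KR^\pi\ \ge\ \Delta n\Big(M-\tfrac12\sqrt{My}-\tfrac18y\Big)\ \ge\ \tfrac38\,\Delta nM\ \ge\ \frac3{32}\cdot\frac{y^{3/2}\,t}{\sqrt s}.\qquad\square
$$
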